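# A short proof of consistency for $\ell_0$ regularized subnetwork detection, with the sharp signal condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Wu and Hong (2019) detect subnetworks by maximizing an $\ell_0$ regularized objective over all partitions of the nodes. Their main theorem asserts consistency at tuning parameter $1/2$. The model has a fixed number of communities with multinomial probabilities $\pi_c$, and independent edge weights with fixed densities on $[0,1]$, of mean $\mu_1$ within communities and $\mu_0<\mu_1$ between them. We show that the theorem is false as printed and give a short proof of its corrected form. With at least two communities, the maximizer is consistent up to relabeling if and only if $\mu_1>\mu_0\{1+(\sum_c\pi_c^2)^{-1/2}\}$. The consistency proof uses two elementary lemmas and Hoeffding's inequality. It also gives the printed conclusion under the printed condition when the $\ell_0$ norm is capped at a level determined by the $\pi_c$.

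*Keywords:* community detection, consistency, graph combinatorics, $\ell_0$ norm regularization, weighted stochastic block model

## 1 Introduction

Brain connectome studies often look for groups of regions whose mutual connections are associated with a phenotype. Neither the groups nor their number is known in advance. The GLEN method of Chen, Wu and Hong (2019), henceforth CWH, estimates both by rewarding the weight covered by a partition and penalizing the number of edges covered. Their main result (CWH, Theorem 1) states that the number of mis-assigned nodes is negligible relative to the smallest community.

Their argument first adapts the spectral clustering analysis of Lei and Rinaldo (2015), with its light and heavy pair estimates, to weighted graphs. It then treats too few and too many communities separately. Related extraction methods have since been developed (Wu et al., 2020; Lu et al., 2023; Chen et al., 2024). In particular, Lu et al. (2023) state a signal condition of the same form for a different, bipartite objective. We have not examined the proofs in those later papers and make no claim about their results. We know of no earlier correction of the CWH theorem.

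The printed theorem cannot be proved, because it has counterexamples (Section 3). We prove its conclusion for exactly those parameters of the model for which it is true (Theorems 1 and 2). The proof treats a partition as a set of edges and compares it directly with the true partition. The number of estimated communities never enters, so no eigenvectors, induction or least favorable configurations are needed. The same approach gives a short proof of the Type I error theorem of CWH, for a fixed null distribution on $[0,1]$, without their bound on the number of subgraphs.

Several ideas come from earlier work. Combining uniform concentration with a population comparison is a standard route to block model consistency, as is refining the result locally to exact recovery (Bickel and Chen, 2009; Choi et al., 2012; Zhao et al., 2012). Guédon and Vershynin (2016) bound the distance to the true cluster matrix by the population gap of a linear objective. Lemma 1 does this for the GLEN ratio. Representing partitions by node pairs is classical (see Gösgens et al., 2023), and Lemma 2 is an elementary comparison of the kind studied by Meilă (2012).

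## 2 Methods

### 2.1 Background

*Model.* Let $E$ be the set of all $N=\binom n2$ edges on $n$ nodes. The nodes are divided into communities $V_1,\dots,V_{C^\star}$, where $C^\star\ge2$ is fixed. (Theorem 3 covers $C^\star=1$.) The sizes $n_c$ are multinomial with fixed positive probabilities $\pi_c$. Given the communities, the weights $w_{ij}\in[0,1]$ are independent, with density $f_1$ within communities and $f_0$ between them. Their means satisfy $\mu_1>\mu_0$. The densities do not depend on $n$, except in Supplement A4. Put
$$\theta=\mu_1-\mu_0,\qquad s=\sum_c\pi_c^2,\qquad n_{\min}=\min_c n_c .$$

*Partitions as edge sets.* We identify a partition with the set $A\subseteq E$ of edges inside its blocks. Thus $E$ is the one-block partition. Let $T$ be the true partition and $t=|T|$. By the law of large numbers,
$$t/N\to s,\qquad n_{\min}/n\to\pi_{\min}\qquad\text{in probability}.\tag{1}$$
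Expectations and finite-sample bounds below are conditional on the communities, which we may assume are nonempty.

Let $n_e(A)$ be the number of mis-assigned nodes under the best one-to-one matching of blocks to communities. Equivalently, it is the least number of nodes whose deletion makes $A$ and $T$ agree.

*Objective.* Write $w(A)=\sum_{ij\in A}w_{ij}$. The CWH objective $\log\|\mathbf U\|_1-\lambda_0\log\|\mathbf U\|_0$ is the logarithm of $w(A)/|A|^{\lambda_0}$, defined for $A\neq\emptyset$. Their consistency theorem takes $\lambda_0=1/2$, so we set
$$Q(A)=\frac{w(A)}{\sqrt{|A|}},\qquad q(A)=\mathbb E\,Q(A)=\frac{\mu_0|A|+\theta|A\cap T|}{\sqrt{|A|}} .$$
Their estimator $\hat A$ maximizes $Q$ over partitions with $C$ blocks and then over $C$. It is therefore a maximizer over all partitions. More generally, for fixed $b\in(s,1]$, let $\hat A_b$ maximize $Q$ subject to $|A|\le bN$. Then $\hat A=\hat A_1$.

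*The printed statement.* CWH claim that $n_e(\hat A)=o_p(n_{\min})$ if, for some $\delta>0$,
$$\mu_1>\mu_0\,\frac{1+\delta}{1-\delta}\left(1+\sqrt{1+\pi_{\min}^2/s}\right).\tag{2}$$
Here $\delta<1$ is understood. They also impose spectral conditions, which hold automatically in this model (Section 3).

*Concentration.* We use the inequality of Hoeffding (1963). If $X$ is a sum of $m$ independent variables, each confined to an interval of length one, then $\mathbb P(|X-\mathbb EX|>x)\le2e^{-2x^2/m}$ for all $x>0$.

### 2.2 Consistency of $\ell_0$ regularized detection

We first show that every wrongly included or omitted edge lowers the expected objective.

**Lemma 1** (From the objective to edges)**.** *Let $a=|A|\ge1$, $t\ge1$ and $M\ge\max(a,t)$. If $\gamma=\theta\sqrt{t/M}-\mu_0$ is nonnegative, then*
$$q(T)-q(A)\ge\frac{\gamma\,|A\triangle T|}{2\sqrt M}.$$

*Proof.* Let $x=|T\setminus A|$ and $y=|A\setminus T|$. Substituting $|A\cap T|=a-y$ and $|A\cap T|=t-x$ into $q(A)$ gives, respectively,
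$$q(T)-q(A)=\mu_1(\sqrt t-\sqrt a)+\frac{\theta y}{\sqrt a},\tag{3}$$
$$q(T)-q(A)=\Big(\theta\sqrt{t/a}-\mu_0\Big)(\sqrt a-\sqrt t)+\frac{\theta x}{\sqrt a}.\tag{4}$$
The coefficients $\mu_1$, $\theta$ and $\theta\sqrt{t/a}-\mu_0$ are all at least $\gamma$. Also $|\sqrt a-\sqrt t|\ge|x-y|/(2\sqrt M)$. Using (3) when $a\le t$ and (4) otherwise, we obtain
$$q(T)-q(A)\ge\gamma\,\frac{|x-y|+2\min(x,y)}{2\sqrt M}=\frac{\gamma(x+y)}{2\sqrt M}.\qquad\square$$

**Lemma 2** (From edges to nodes)**.** *Every partition $A$ satisfies $n_e(A)\le4|A\triangle T|/n_{\min}$.*

*Proof.* Let $A_i$ and $T_i$ be the blocks containing node $i$. The degree of $i$ in the graph $A\triangle T$ is $|A_i\triangle T_i|$. Delete the nodes of degree at least $n_{\min}/2$. There are at most $4|A\triangle T|/n_{\min}$ of them.

Each remaining node satisfies $|A_i\cap T_i|>n_{\min}/2>|A_i\triangle T_i|$. So $A_i\cap T_i$ is more than half of $A_i$ and more than half of $T_i$, and each of these two blocks determines the other. Hence the partitions agree on the remaining nodes. $\square$

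**Theorem 1** (Consistency with an unknown number of communities)**.** *In the model of Section 2.1, fix $b\in(s,1]$ and assume*
$$\mu_1>\mu_0\big(1+\sqrt{b/s}\big).\tag{5}$$
*Then $n_e(\hat A_b)=O_p(\sqrt{n\log n})$. In particular, $n_e(\hat A_b)=o_p(n_{\min})$.*

*Proof.* Put $r=\sqrt{n\log n}$. Hoeffding's inequality gives $\mathbb P(|Q(A)-q(A)|>r)\le2n^{-2n}$ for each $A\ne\emptyset$. There are at most $n^n$ partitions, so with probability at least $1-2n^{-n}$,
$$|Q(A)-q(A)|\le r\quad\text{for every partition }A\ne\emptyset.\tag{6}$$
Take $M=bN$. By (1) and (5), $\gamma\to\theta\sqrt{s/b}-\mu_0>0$ in probability, and $t\le M$ with probability tending to one. In that case $Q(\hat A_b)\ge Q(T)$, and (6) gives $q(T)-q(\hat A_b)\le2r$. The two lemmas now yield
$$n_e(\hat A_b)\le\frac{4|\hat A_b\triangle T|}{n_{\min}}\le\frac{16\,r\sqrt N}{\gamma\,n_{\min}}=O_p(r).\qquad\square$$

This completes the consistency proof. Two choices of $b$ relate it to the printed statement.

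* For $b=1$, the estimator is that of CWH, and the condition is
$$\mu_1>\mu_0\big(1+1/\sqrt s\big).\tag{7}$$
* For $b=s+\pi_{\min}^2$, condition (5) follows from (2). The printed hypothesis thus gives the printed conclusion for a capped estimator. The cap depends on $\boldsymbol\pi$.

The proof uses only that the estimate obeys the cap and scores at least $Q(T)$. It therefore also covers maximization with $C=C^\star$ known, or over the grid $2\le C\le n-2$. The conclusion $n_e=o_p(n_{\min})$ persists if the score is only at least $Q(T)-o_p(n)$.

For the uncapped estimator, condition (7) cannot be weakened.

**Theorem 2** (Sharpness)**.** *In the model of Section 2.1, $n_e(\hat A)=o_p(n_{\min})$ if and only if (7) holds. If the strict reverse of (7) holds, then $\mathbb P(n_e(\hat A)\ge\kappa n)\to1$ for some $\kappa>0$.*

*Proof.* Sufficiency is Theorem 1. Suppose the strict reverse of (7) holds, that is, $\mu_0>\theta\sqrt s$. By (4) and (1),
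$$\frac{q(E)-q(T)}{\sqrt N}=\Big(\mu_0-\theta\sqrt{t/N}\Big)\Big(1-\sqrt{t/N}\Big)\tag{8}$$
converges in probability to a positive constant. For any partition $A$, every edge of $A\triangle T$ meets a mis-assigned node, so $|A|-t\le n\,n_e(A)$. On the event (6), optimality and (3) give
$$q(E)-q(T)-2r\le q(\hat A)-q(T)\le\mu_1\Big(\sqrt{|\hat A|}-\sqrt t\Big)\le\frac{n\,n_e(\hat A)}{\sqrt t}.$$
Both the left side and $\sqrt t$ are positive and of order $n$, which proves the lower bound. The case of equality in (7) is treated in Supplement A2. $\square$

### 2.3 Type I error of the network-level test

Lemma 2 also gives a noise bound that shrinks near the true partition. Write $Z(A)=w(A)-\mathbb Ew(A)$. The next lemma needs only independent weights in $[0,1]$, and $T$ may be any fixed partition.

**Lemma 3** (Noise relative to the truth)**.** *Let $\varepsilon=\sqrt{6\log n/n_{\min}}$. With probability at least $1-2/(n-1)$, every partition $A$ satisfies $|Z(A)-Z(T)|\le\varepsilon|A\triangle T|$. In particular, taking $A=\emptyset$ gives $|Z(T)|\le\varepsilon t$.*

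*Proof.* A partition with $n_e(A)=k\ge1$ arises from $T$ by giving each of $k$ nodes one of $n$ labels. So there are at most $n^{2k}$ such partitions. Each has $|A\triangle T|\ge kn_{\min}/4$ by Lemma 2. By Hoeffding's inequality, each violates the bound with probability at most $2e^{-2\varepsilon^2|A\triangle T|}\le2n^{-3k}$. Finally, $\sum_{k\ge1}2n^{-k}=2/(n-1)$. $\square$

Under the null hypothesis of CWH, the weights are independent draws from one mixture of $f_0$ and $f_1$. Their Theorem 2 states that, with probability tending to one, no structure with $O(\log n)$ subgraphs scores higher than the whole graph. The restriction on the number of subgraphs is unnecessary.

**Theorem 3** (No detection under the null)**.** *Let the weights be independent in $[0,1]$ with a fixed common mean $\mu>0$, and fix $\lambda_0\in(0,1)$. For all large $n$, with probability at least $1-2/(n-1)$, the only partition maximizing $w(A)/|A|^{\lambda_0}$ is $E$.*

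*Proof.* Work on the event of Lemma 3 with $T=E$, and take $n$ so large that $\varepsilon\le\mu/2$. Suppose $z=|A|/N\in(0,1)$ and $w(A)\ge z^{\lambda_0}w(E)$. Since $w(A)\le zN$ and $w(E)\ge\mu N/2$, we have $z\ge z_0:=(\mu/2)^{1/(1-\lambda_0)}$. Moreover,
$$(\mu-\varepsilon)(1-z)N\le w(E)-w(A)\le(1-z^{\lambda_0})(\mu+\varepsilon)N .$$
By concavity of $z\mapsto z^{\lambda_0}$,
$$\frac{\mu-\varepsilon}{\mu+\varepsilon}\le\frac{1-z^{\lambda_0}}{1-z}\le\frac{1-z_0^{\lambda_0}}{1-z_0}<1 .$$
This is impossible for large $n$, because $\varepsilon\to0$. $\square$

## 3 Counterexample

Take four equally likely communities, with $f_1=\mathrm{Beta}(11,9)$ and $f_0=\mathrm{Beta}(5,15)$. Then $\mu_1=0.55$, $\mu_0=0.25$ and $s=1/4$. For $\delta=0.01$ the right side of (2) is below $0.541$, so (2) holds.

The other hypotheses, from Lemma 2 of CWH, concern $\mathbf P=\boldsymbol\Theta\mathbf B\boldsymbol\Theta^{\mathsf T}$. Here $\boldsymbol\Theta$ is the membership matrix and $\mathbf B=\theta\mathbf I+\mu_0\mathbf 1\mathbf 1^{\mathsf T}$. They require $\mathbf P$ to have rank $C^\star$ and $C^\star nd/\xi^2$ to lie below a constant. In this ratio, $\xi$ is the smallest nonzero eigenvalue of $\mathbf P$, and $d\ge c_0\log n$ bounds $\mu_1$ and both variances. Since $\mathbf B\succeq\theta\mathbf I$, the rank is $C^\star$ and $\xi\ge\theta n_{\min}$. With $d=\log n$ the ratio tends to zero in probability.

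All the printed hypotheses therefore hold. Yet, in probability,
$$Q(T)/\sqrt N\to0.275,\qquad Q(E)/\sqrt N\to0.325 .$$
Condition (7) would require $\mu_1>0.75$, so by Theorem 2 a positive fraction of the nodes is mis-assigned. Restricting the search to $2\le C\le n-2$, or to $C=4$, does not help. Isolating three nodes changes $q(E)$ by only $O(1)$, so the same proof applies.

Counterexamples exist for every $\boldsymbol\pi$ with $C^\star\ge2$. Indeed $s+\pi_{\min}^2<1$, so for small $\delta$ the threshold in (2) is strictly below that in (7).

## 4 Discussion

Identity (4) locates the gap in the original argument. A partition $A\supsetneq T$ obtained by merging communities has a lower expected score than $T$ exactly when $\mu_1>\mu_0(1+\sqrt{|A|/t})$. This requirement grows with $|A|$. CWH examine a merger of the two smallest communities and pass to further mergers by induction, but the binding comparison is the merger of all communities. With $C^\star$ equally likely communities, the ratio $\mu_1/\mu_0$ must exceed $1+\sqrt{C^\star}$. This resembles the resolution limit of modularity (Fortunato and Barthélemy, 2007).

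Our results concern the maximizer of the objective, as does the statement of the CWH theorem. They do not show that a particular algorithm finds it.

## SUPPLEMENTARY MATERIALS

Nothing below is used in the proof of Theorem 1.

### A1. Exact recovery

**Lemma 4.** *In the model of Section 2.1, if $\mu_1>2\mu_0$ and $n_e(\hat A_b)=o_p(n)$, then $\mathbb P(\hat A_b=T)\to1$. In particular, this holds under the assumptions of Theorem 1.*

*Proof.* Let $a=|\hat A_b|$ and $D=|\hat A_b\triangle T|$. Then $D\le n\,n_e(\hat A_b)=o_p(n^2)$, so $a/t\to1$ in probability. Lemma 1 applies with $M=\max(a,t)$, and $\gamma\to\mu_1-2\mu_0>0$ in probability. On the event of Lemma 3,
$$\frac{Z(\hat A_b)}{\sqrt a}-\frac{Z(T)}{\sqrt t}\le\frac{\varepsilon D}{\sqrt a}+\frac{\varepsilon\sqrt t\,|\sqrt t-\sqrt a|}{\sqrt a}\le\frac{2\varepsilon D}{\sqrt a}.$$
Hence, with probability tending to one,
$$0\le Q(\hat A_b)-Q(T)\le D\left(\frac{2\varepsilon}{\sqrt a}-\frac{\gamma}{2\sqrt M}\right)$$
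and the bracket is negative. This forces $D=0$. $\square$

### A2. Proof of Theorem 2 in the case of equality

Suppose $\mu_0=\theta\sqrt s$. Then $\mu_1>2\mu_0$, so by Lemma 4 consistency would imply $\mathbb P(Q(E)>Q(T))\to0$. We show that this probability stays bounded away from zero.

Write $n_c=n\pi_c+\sqrt n\,g_c$. Then
$$2(t-sN)=2n^{3/2}\sum_c\pi_cg_c+n\Big(\sum_cg_c^2-(1-s)\Big).$$
Let $F$ be the event that $\sum_c\pi_cg_c\le0$ and $\sum_cg_c^2\le1-s$. On $F$ we have $t\le sN$, so $q(E)\ge q(T)$ by (8).

The vector $g$ lies in the hyperplane $\sum_cg_c=0$. By the central limit theorem, it converges to a Gaussian vector that is nondegenerate on this hyperplane. There $F$ describes a half-ball, or a full ball if $\boldsymbol\pi$ is uniform. Thus $\liminf\mathbb P(F)>0$.

Given communities satisfying $F$, the variable $Z(E)/\sqrt N-Z(T)/\sqrt t$ is a sum of independent centered terms that are uniformly $O(1/n)$. The edges outside $T$ contribute variance at least $\sigma_0^2(1-s)$, where $\sigma_0^2>0$ is the variance of the density $f_0$. By Lindeberg's central limit theorem, this variable is positive with probability tending to $1/2$, uniformly over such communities. Therefore
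$$\liminf\mathbb P(Q(E)>Q(T))\ge\tfrac12\liminf\mathbb P(F)>0.\qquad\square$$

### A3. Counting errors without charging for mergers

CWH count errors up to a permutation of labels, as we have done. If several communities may instead be matched to the same block, their conclusion holds under $\mu_1>\mu_0$ alone.

**Proposition 1.** *In the model of Section 2.1, let $\hat S_c$ be a block of $\hat A$ containing the most nodes of $V_c$. Then $\sum_c|V_c\setminus\hat S_c|=O_p(\sqrt{n\log n})$.*

*Proof.* In the notation of Lemma 1, we claim that
$$\max\{q(T),q(E)\}-q(A)\ge\frac{\theta x}{2\sqrt N}.$$
For $a\le t$ this follows from (3) and $x=t-a+y$. For $a\ge t$, write $q(A)=h(\sqrt a)-\theta x/\sqrt a$ with $h(u)=\mu_0u+\theta t/u$. The claim follows because $h$ is convex, $h(\sqrt t)=q(T)$ and $h(\sqrt N)=q(E)$.

On the event (6) we obtain $|T\setminus\hat A|\le4r\sqrt N/\theta$. Each node of $V_c$ has degree at least $|V_c\setminus\hat S_c|$ in $T\setminus\hat A$. Summing degrees gives $n_{\min}\sum_c|V_c\setminus\hat S_c|\le2|T\setminus\hat A|$, and (1) finishes the proof. $\square$

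### A4. Densities that depend on $n$

If the densities vary with $n$, the spectral conditions of CWH, with fixed constants, force $\mu_1\ge\kappa\sqrt{\log n/n}$ for some $\kappa>0$. This is because $\xi\le n\mu_1$ and $d\ge c_0\log n$. The consistency proof extends to that whole range.

**Proposition 2.** *Let $f_0$ and $f_1$ depend on $n$. Suppose $\mu_1\ge\kappa\sqrt{\log n/n}$ and $\mu_1\ge(1+\delta)\mu_0(1+\sqrt{b/s})$ for fixed $\kappa,\delta>0$ and $b\in(s,1]$. Then $n_e(\hat A_b)=o_p(n_{\min})$.*

*Proof.* In the proof of Theorem 1 we now have $\gamma/\mu_1\ge\frac{\delta}{1+\delta}\sqrt{s/b}+o_p(1)$. It therefore suffices to establish (6) with some $r=o(n\mu_1)$. The original $r$ works if $\mu_1$ is bounded away from zero. Passing to subsequences, we may assume $\mu_1\to0$.

We use a crude form of the improvement of Hoeffding's bound due to Kearns and Saul (1998), and prove it directly. Let $R=\frac12\log(1/\mu_1)\to\infty$. A centered weight $X$ has $|X|\le1$ and $\mathbb EX^2\le\mu_1=e^{-2R}$. For $|u|\le R$, Taylor's theorem gives
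$$\log\mathbb Ee^{uX}\le u^2e^{R}\mu_1/2\le u^2/R .$$
For $|u|>R$, we have $\log\mathbb Ee^{uX}\le|u|\le u^2/R$ as well. Chernoff's bound then yields $\mathbb P(|Q(A)-q(A)|>r)\le2e^{-Rr^2/4}$. So (6) holds, with the same probability as before, for $r=\sqrt{8n\log n/R}=o(n\mu_1)$. $\square$
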